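# Differentially Private In-Context Learning with an Untrusted Provider: Tight Worst-Case Limits and a Reduction to Model Extraction for Bayesian Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level methods for Differentially Private In-Context Learning (DP-ICL) prompt a language model with raw private demonstrations, so its provider must be trusted. We study what is possible when everything the provider sees must be $(\varepsilon,\delta)$-DP. We take the model to be a Bayesian mixture of concepts and require information-theoretic privacy.

First, we construct hidden Markov concepts on which accuracy $0.55$ requires either downloading a constant fraction of the model or holding a constant fraction of the data needed to learn without it. This holds for every interactive protocol on $n$ demonstrations, provided $\delta\le 1/(200n)$ and the demonstration length is at least of order $\varepsilon+\log n$. With two concepts, one raw demonstration would give perfect accuracy.

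Second, for selecting among many arbitrary concepts with a small download, we determine the optimal sample size up to constants. It grows with the square root of the number of possible demonstrations.

Third, for every Bayesian model, any such private protocol can be replaced by one that makes all its model calls before reading the data. For $\varepsilon\le1$ and small $n\delta$, this loses little accuracy and roughly squares the sample size. The number of calls grows polynomially in $n$ and in the inverse prior mass of the true concept.

## 1. Introduction

In In-Context Learning (ICL), a Large Language Model (LLM) infers a task from demonstrations in its prompt. When these are sensitive, Tang et al. (2024) replace them with synthetic demonstrations that satisfy Differential Privacy (DP) (Dwork et al., 2006). Yamasaki et al. (2025) analyze this method by viewing ICL as Bayesian inference over hidden Markov concepts (Xie et al., 2022). They explain why a smaller vocabulary helps, and they propose Plausible Token Amplification (PTA), which contrasts the LLM's predictions under a private prompt and a public one.

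Both methods protect the data from readers of the final prompt. Neither protects it from whoever runs the LLM, because the private prompts contain raw demonstrations. Hanke et al. (2024) identified this weakness in existing methods and argued empirically for open models. Private Evolution (Lin et al., 2024; Xie et al., 2024) avoids it by sending only synthetic candidates to the LLM and scoring them locally.

This leaves a basic question. Can a better protocol recover the benefit of ICL while showing the provider only DP information? The Bayesian view makes the question precise. Pre-training narrows the task to a list of concepts. The provider holds the list, the client holds the data, and the two must be compared.

Our answers start from one observation. The ratio between the probabilities of a conversation under two datasets does not depend on the LLM. The client can compute this ratio alone, and DP keeps it bounded. A private conversation that is useful therefore hands the client a test that it can run without the LLM. Our contributions are as follows.

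**A tight barrier for hidden Markov concepts (Section 3).** We construct models with $m$ concepts, described by $mN/2$ bits, in which each concept can be learned from $O(N)$ demonstrations without the model. If $n\delta$ is small and demonstrations are long enough, accuracy $0.55$ requires $\Omega(mN)$ downloaded bits or $\Omega(N)$ demonstrations (Theorem 1). Both thresholds are optimal for these models up to constants. In contrast, $O(\log m)$ raw demonstrations give accuracy $0.99$.

**The role of the vocabulary (Section 3).** Suppose there are $m=e^K$ arbitrary concepts on a set $\mathcal X$ of demonstrations, with $K$ large but at most a small multiple of $|\mathcal X|$. Suppose also that at most $\sqrt m$ bits are downloaded. For $\varepsilon\le1$, selecting a concept to small error $\alpha$ takes
$$\Theta\Big(K/\alpha^2+\sqrt{K|\mathcal X|}/(\alpha\varepsilon)\Big)$$
demonstrations (Theorem 2). With a trusted provider there is no dependence on $|\mathcal X|$.

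**A reduction to model extraction (Section 4).** For every Bayesian LLM, we convert any private protocol into one that prepares a menu of prompts offline and then picks one locally (Theorem 3). If $\varepsilon=O(1)$, $n\delta$ is small and the true concept has inverse-polynomial prior mass, then DP calls give at most a polynomial advantage in samples and calls over data-independent calls.

## 2. Preliminaries

Section 2.1 defines privacy toward the provider, and Section 2.2 gives the model of ICL.

### 2.1. DP-ICL with an untrusted provider

Let $\mathcal V$ be the vocabulary and $\mathcal X\subseteq\mathcal V^T$ the set of possible demonstrations. Two distributions $\mu,\nu$ are *$(\varepsilon,\delta)$-close* if $\mu(E)\le e^\varepsilon\nu(E)+\delta$ and $\nu(E)\le e^\varepsilon\mu(E)+\delta$ for every event $E$. A mechanism is $(\varepsilon,\delta)$-DP if its output distributions are $(\varepsilon,\delta)$-close on datasets that differ in one record.

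A *client* holds $D\in\mathcal X^n$ and a *provider* holds a model $\mathcal M$. In a *protocol*, they exchange a bounded number of randomized messages from countable sets. The messages so far determine who speaks next. The *transcript* $\tau$ lists all messages.

**Definition 1.** A protocol is *$(\varepsilon,\delta)$-DP toward the provider* if, for every model under consideration, the map $D\mapsto\tau$ is $(\varepsilon,\delta)$-DP. It has *download* $C$ if the provider always sends at most $C$ bits.

The provider may compute any function of its model, and it follows the protocol. The client's computation and upload are unlimited. A local surrogate or embedding model is free if it is independent of $\mathcal M$, and otherwise counts toward $C$.

Multiplying the conditional probabilities of each party's messages gives, for every full or partial transcript,
$$\Pr[\tau\mid D,\mathcal M]=A(\tau|D)\,B(\tau|\mathcal M).\tag{1}$$
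The factor $A$ is determined by the client's own algorithm.

### 2.2. Bayesian model of ICL

A *concept* $\theta$ specifies a distribution $P_\theta$ on $\mathcal X$. A model is a family of concepts with a prior $\pi$. For every $L$, its LLM assigns
$$p(z_1,\dots,z_L)=\mathbb E_{\theta\sim\pi}\prod_{i=1}^L P_\theta(z_i).\tag{2}$$
A *call* returns the next-token distribution of $p$ after a given prompt. The private demonstrations are drawn independently from a ground-truth concept $\theta^*$.

A *hidden Markov concept* is the law of the first $T$ outputs of a Hidden Markov Model (HMM). This follows Xie et al. (2022), except that we omit delimiter effects. We write $Pf=\mathbb E_{z\sim P}f(z)$.

## 3. Bayesian analysis of DP-ICL with an untrusted provider

We treat (i) hidden Markov concepts and then (ii) arbitrary concepts.

**(i) Hidden Markov concepts.** Fix integers $k,r\ge1$ and an even $m\ge2$. Put
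$$W=|\mathcal V|^r,\qquad N=kW,\qquad T=kr+1.$$
A demonstration is an input $x=(u_1,\dots,u_k)$, made of $k$ blocks of $r$ tokens, followed by a label $y$. Two fixed tokens encode the labels $\pm1$. A *table* is a map $h:[k]\times\mathcal V^r\to\{\pm1\}$, so it has $N$ bits. Define
$$\chi_x(h)=\prod_{t=1}^k h(t,u_t).$$

The model consists of $m/2$ tables $h^1,\dots,h^{m/2}$, with the uniform prior on the concepts $(j,s)\in[m/2]\times\{\pm1\}$. Under $(j,s)$, the input is uniform and $y=s\chi_x(h^j)$. Each concept is an HMM with at most $10N/|\mathcal V|$ states (Appendix C.2). For $r=1$ this is at most $10T$ states.

A test pair $(x_0,y_0)$ is drawn from the ground-truth concept, and both parties see $x_0$. The protocol must be private for each value of $x_0$. At the end, the client predicts $y_0$ from everything it knows. This prediction need not be private. *Accuracy* is averaged over independent uniform tables and a uniform ground-truth concept.

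**Theorem 1 (Accuracy with an untrusted provider).** *Consider any protocol for these models that is $(\varepsilon,\delta)$-DP toward the provider and has download $C$. For every $d\ge k$, its accuracy is at most*
$$\frac12+\underbrace{\frac{2C/m+1}{d}}_{\text{download}}+\underbrace{n\,e^{\varepsilon}\Big(\frac{4(d+n)}{N}\Big)^{k/2}+n\delta}_{\text{private demonstrations}}.\tag{3}$$

The proof is in Appendix C.3. It replaces the private labels by random labels one at a time. DP keeps the replaced input spread out given the transcript. The download limit does the same for the table. The product $\chi_x(h)$ is then nearly unbiased, so the replacement goes unnoticed.

Taking $d=N/32$ gives the following consequence.

**Corollary 1.** *Suppose $W\ge32$, $N\ge10^4$, $\delta\le1/(200n)$ and $k\ge\log_2(200ne^\varepsilon)$. Accuracy at least $0.55$ requires*
$$C>mN/2000\qquad\text{or}\qquad n>N/32.$$

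Indeed, if both inequalities fail, then (3) is at most $0.5+0.0352+0.005+0.005<0.55$. The thresholds on $C$ and $n$ are optimal up to constants, and so is the condition on $\delta$ when $m=2$.

**Proposition 1.** *Accuracy $0.99$ is attained in each of the following ways:*

1. *with $C=mN/2$ and $n=O(\log m)$, while the client sends nothing;*
2. *with $C=0$ and $n=O(N)$, while the client sends nothing;*
3. *with $C=1$, by sending $O(\log m)$ raw demonstrations.*

*For $m=2$, sending one random demonstration is $(0,1/n)$-DP and gives accuracy $1$.*

For a numerical example, take $|\mathcal V|=32{,}000$, $r=2$, $k=50$ and two concepts, so that $T=101$. One raw demonstration gives accuracy $1$. Now allow $n=30{,}000$, $\varepsilon=8$, $\delta=10^{-7}$ and $C=10^8$. With $d=3\cdot10^9$, (3) shows that every protocol has accuracy below $0.54$.

Thus the private prompts used by methods such as PTA cannot be removed in general. For large models the gap is exponential. Taking $m=2$, $k=1$ and $d=100(C+1)$, with $\varepsilon\le1$ and $n\delta\le1/200$, accuracy $0.55$ requires $n+C=\Omega(|\mathcal V|^{(T-1)/3})$.

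**(ii) Arbitrary concepts and the vocabulary size.** Now let the model be any list $P_1,\dots,P_m$ of distributions on $\mathcal X$, and put $K=\ln m$. A protocol *selects with error $\alpha$* if its transcript determines an index $\hat\jmath$ such that, for every list and every $j$,
$$\Pr_{D\sim P_j^n}\big[d_{\rm TV}(P_{\hat\jmath},P_j)\le\alpha\big]\ge2/3.$$
A party that holds both the list and the data can do this under $(\varepsilon,0)$-DP with $O(K/\alpha^2+K/(\alpha\varepsilon))$ demonstrations (Bun et al., 2019).

**Theorem 2 (Optimal sample size).** *There is an absolute constant $c>0$ with the following property. Let $1/c\le K\le c|\mathcal X|$, $0<\alpha\le1/8$, $0<\varepsilon\le1$ and $\lceil\log_2m\rceil\le C\le\sqrt m$. Consider protocols with download $C$ that are $(\varepsilon,\delta)$-DP toward the provider. Both for $\delta=0$ and for $\delta=1/n$, the least $n$ that allows selection with error $\alpha$ is*
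$$\Theta\left(\frac K{\alpha^2}+\frac{\sqrt{K|\mathcal X|}}{\alpha\varepsilon}\right).\tag{4}$$
*The upper bound uses one message in each direction, with a provider that runs a minimum-distance estimator.*

The proof is in Appendices C.4 and C.5. The new part is the lower bound, which shows that no amount of interaction within the download limit improves on one noisy histogram.

Yamasaki et al. (2025) give a sufficient condition for one mechanism, in which the vocabulary enters through $\log|\mathcal V|$. Theorem 2 gives a dependence that holds for all mechanisms once the provider is untrusted. The privacy term scales as $|\mathcal V|^{1/2}$ for one input token and a binary label, and as $|\mathcal V|^{T/2}$ when $\mathcal X=\mathcal V^T$.

## 4. Proposed method

Section 3 concerns hard families of models. We now give a reduction that applies to every model of the form (2).

### 4.1. Problem formulation

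In an *API protocol*, the provider only answers calls, and the client's last message is a prompt $\tilde S$. Let $\mathrm{score}(\tilde S,z)\in[0,1]$ be any score, such as whether the LLM labels $z$ correctly after reading $\tilde S$. Let $Q$ bound the number of calls needed to run the protocol and compute one score.

Write $\mathrm{acc}(\theta'\to\theta)$ for the expected score on $z\sim P_\theta$ of a prompt built from $D\sim P_{\theta'}^n$. We want to match $\mathrm{acc}(\theta^*\to\theta^*)$ without making any call that depends on private data.

### 4.2. Offline extraction and local selection

Let $P,P'$ be distributions on $\mathcal X$, and let $g$ be a randomized function of the transcript with values in $[0,1]$. Write $G(P)$ for the mean of $g$ when $D\sim P^n$. Fix an arbitrary $z^\circ\in\mathcal X$.

The procedure $\mathrm{Extract}(P,P',g)$ draws $i\in[n]$ uniformly. It forms $D$ from $i-1$ draws of $P$, then $z^\circ$, then $n-i$ draws of $P'$. It runs the protocol once on $D$, evaluates $g(\tau)$ once, and returns the function
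$$f(z)=g(\tau)\left(\mathrm{clip}_{[e^{-\varepsilon},e^\varepsilon]}\frac{A(\tau|D^{z})}{A(\tau|D)}-1\right).\tag{5}$$
Here $D^z$ is $D$ with its $i$-th record replaced by $z$. Evaluating $f$ requires no calls. Put $\eta=e^\varepsilon-1$.

**Lemma 1 (Privacy implies extraction).** *If the protocol is $(\varepsilon,\delta)$-DP toward the provider, then $|f|\le\eta$ and*
$$\left|\mathbb E[Pf-P'f]-\frac{G(P)-G(P')}{n}\right|\le2\delta.$$

Suppose the means of $g$ under two concepts differ by a constant, and $n\delta$ is small. Then one run gives the client a local test $f/\eta$ with expected advantage $\Omega(1/(\eta n))$. This does not depend on the number of concepts. Algorithm 1 collects such tests from text that the LLM generates itself.

**Algorithm 1** Offline extraction and local selection

**Input:** an API protocol, integers $J$ and $R$, and private data $D'\in\mathcal X^{n'}$.

1. Start $J$ independent generations from the empty prompt. By (2), stream $j$ supplies independent demonstrations from $P_j:=P_{\theta_j}$, for a latent $\theta_j\sim\pi$. Each demonstration is used only once.
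2. Let $g_j$ score the final prompt on a fresh demonstration from stream $j$. For all $j,l\in[J]$, let $F_{jl}$ be the average of $R$ independent outputs of $\mathrm{Extract}(P_j,P_l,g_j)$.
3. For each $t\in[J]$, let $\hat P_t$ be the empirical distribution of $R$ fresh demonstrations from stream $t$. Run the protocol on $n$ further ones to obtain a prompt $\tilde S_t$.
4. Read $D'$, and let $\hat P$ be its empirical distribution. Compute $\ell(t)=\max_{j,l}|\hat P_tF_{jl}-\hat PF_{jl}|$.
5. Draw $\hat t$ with probability proportional to $\exp(-\varepsilon n'\ell(t)/(4\eta))$. **Return** $\tilde S_{\hat t}$.

**Theorem 3 (Reduction to model extraction).** *Let the LLM have the form (2), with any prior. Let an API protocol on $n$ demonstrations be $(\varepsilon,\delta)$-DP toward the provider for this LLM, with $\varepsilon>0$. Fix $K\ge0$ and $\alpha\in(0,1)$, and put $\Lambda=K+\ln(2/\alpha)$. There are parameters*
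$$J=\lceil e^K\ln(4/\alpha)\rceil,\qquad R=O\Big(1+\frac{\Lambda\eta^2n^2}{\alpha^2}\Big),\qquad n'=O\Big(R+\frac{\Lambda\eta n}{\varepsilon\alpha}\Big)$$
*for which Algorithm 1 has the following properties.*

1. *It makes $O(J^2R(Q+nT))$ calls, all before reading the private data.*
2. *Its output is $(\varepsilon,0)$-DP.*
3. *If $\pi(\{\theta^*\})\ge e^{-K}$ and $D'\sim P_{\theta^*}^{n'}$, its expected score on $P_{\theta^*}$ is at least $\mathrm{acc}(\theta^*\to\theta^*)-\alpha-2n\delta$.*

The proofs are in Appendix D. For $\varepsilon\le1$ and constant $\alpha$, the sample size is $O((K+1)(\varepsilon^2n^2+n))$. The local computation is polynomial in the displayed parameters whenever the protocol, the score and the ratio in (5) are efficiently computable.

## 5. Conclusion

In the Bayesian model, hiding the demonstrations from the provider can remove the whole benefit of pre-training. On our hidden Markov concepts, under the conditions of Corollary 1, the client must download a constant fraction of the model or hold nearly enough data to do without it. For many arbitrary concepts and a small download, the optimal cost grows as the square root of the demonstration space. Finally, for concepts of non-negligible prior mass and small $n\delta$, what a private protocol achieves can also be achieved by extracting tests offline and selecting a prompt locally.

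## Impact statement

These results separate two guarantees that are easily confused: privacy from readers of a prompt, and privacy from the model's provider. They do not weaken the guarantees of existing methods.

# A. Limitations and future work

First, Theorems 1 and 2 are worst-case statements. They do not say that natural tasks are hard, and we report no experiments. They also do not cover cryptographic protocols or trusted hardware.

Second, Theorems 1 and 3 are informative only when $n\delta$ is small. Of our results, only Theorem 2 covers the common choice $\delta=1/n$.

Third, Theorem 2 leaves open the rate for downloads above $\sqrt m$. Its upper bound needs a cooperative provider.

Fourth, Algorithm 1 uses long generations, and its number of calls grows as $e^{2K}$. It is a reduction between models of access, and we do not claim that it is practical.

# B. Related works

**(i) DP-ICL methods.** Tang et al. (2024), Yamasaki et al. (2025) and Romijnders et al. (2026) evaluate the LLM on raw demonstrations. General black-box reductions likewise give raw data to the base algorithm (Afzali et al., 2026; Steinke & Steinke, 2026). They therefore do not satisfy Definition 1. DP-OPT (Hong et al., 2024) does satisfy it, using a local model.

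**(ii) DP synthetic data through APIs.** González et al. (2025) prove convergence guarantees for Private Evolution. Our lower bounds apply to every protocol with the same trust assumption. Liu & Moitra (2025) extract low-rank language models from conditional queries. Theorem 3 needs no rank assumption, and extracts only what a given private protocol uses. We know of no earlier version of Theorems 1–3.

**(iii) Privacy and communication.** Single-server private information retrieval requires a download linear in the database size (Chor et al., 1998), and Patel et al. (2019) give related bounds for DP access. There the client must recover a specified entry. Our client needs only an aggregate over many random records, and it may add noise centrally. The upper bound in Theorem 2 shows that this difference matters.

The factorization (1) is central to two-party DP (McGregor et al., 2010). Brown et al. (2021) prove related one-way bounds on memorization.

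Our proofs draw on several known ideas:

- Parities as HMMs appear in Mossel & Roch (2005).
- Record-by-record hybrids for parity problems appear in Garg et al. (2020) and Cheu & Ullman (2021).
- Hypercontractivity is used for communication bounds by Gavinsky et al. (2007).
- Reweighting a run made on a dummy input comes from local DP (Kasiviswanathan et al., 2011; Bassily & Smith, 2015).
- Lemma 6 is in the spirit of pointer-chasing arguments (Nisan & Wigderson, 1993).
- Lemma 7 combines a coupling bound (Karwa & Vadhan, 2018; Acharya et al., 2021) with a log-Sobolev bound on information (Aras et al., 2019).

# C. Proofs for the Bayesian analysis

## C.1. Technical definitions and lemmas

**Lemma 2 (Clipping).** *Let $\mu,\nu$ be $(\varepsilon,\delta)$-close. Let $\tilde\mu$ be $\mu$ clipped pointwise to $[e^{-\varepsilon}\nu,e^\varepsilon\nu]$. Then $\sum(\mu-\tilde\mu)_+\le\delta$ and $\sum(\tilde\mu-\mu)_+\le\delta$.*

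*Proof.* The two sums equal $\sum(\mu-e^\varepsilon\nu)_+$ and $e^{-\varepsilon}\sum(\nu-e^\varepsilon\mu)_+$. Apply closeness to the sets where the summands are positive. ∎

**Lemma 3 (Download).** *Suppose the model consists of independent parts $h^1,h^2,\dots$, and $D$ is independent of the model. Then $\sum_jI(h^j;\tau)\le C$ bits.*

*Proof.* Independence of the parts gives $\sum_jI(h^j;\tau)\le I(\mathcal M;\tau)$. By (1), $D$ and $\mathcal M$ remain independent given any partial transcript. Hence client messages contribute zero to the chain rule for $I(\mathcal M;\tau)$. Each provider bit contributes at most one bit. ∎

**Lemma 4 (O'Donnell, 2014, Chapters 9 and 10).** *Let $G$ be a real function on a Boolean cube with the uniform measure, with Fourier coefficients $\hat G(S)$. Let $h^{\oplus u}$ denote $h$ with coordinate $u$ flipped.*

1. *(Hypercontractivity.) For $1<q\le2$, we have $\sum_S(q-1)^{|S|}\hat G(S)^2\le\|G\|_q^2$.*
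2. *(Log-Sobolev inequality.) If $G\ge0$, then*
$$\mathbb E[G\ln G]-\mathbb EG\,\ln\mathbb EG\le\frac12\sum_u\mathbb E\Big(\sqrt{G(h)}-\sqrt{G(h^{\oplus u})}\Big)^2.$$

**Lemma 5 (Maximal inequality).** *Let $\mathbb P\ll\mathbb Q$ be laws of a finite-length process, and let $Z_t$ be the likelihood ratio of its first $t$ steps. For $\lambda>1$,*
$$\mathbb P[\max_tZ_t>\lambda]\le\frac{D_{\rm KL}(\mathbb P\|\mathbb Q)}{\ln\lambda-1+1/\lambda}.$$

*Proof.* Let $p$ and $q$ be the probabilities of the event under $\mathbb P$ and $\mathbb Q$. Summing over first crossings gives $q\le p/\lambda$. Data processing and the inequality $a\ln(a/b)\ge a-b$ give
$$D_{\rm KL}(\mathbb P\|\mathbb Q)\ge p\ln(p/q)-p+q.$$
The right side decreases in $q$ for $q\le p$. Substituting $q=p/\lambda$ proves the claim. ∎

## C.2. The HMM representation and Proposition 1

Fix a concept $(j,s)$ and write $h=h^j$. Within block $t$, the hidden state records $t$, the product of the table values of earlier blocks, and the tokens of the current block so far.

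For the first $r-1$ positions of the block, the transition appends a uniform token and the new state emits it. Let $w$ be the resulting prefix. At the last position, the transition appends a sign $b$ with probability $|\{v:h(t,wv)=b\}|/|\mathcal V|$. The new state emits a uniform token from that set. Two final states emit the label.

This generates the required distribution. Each block uses at most
$$2\sum_{l=1}^{r-1}|\mathcal V|^l+4|\mathcal V|^{r-1}\le8|\mathcal V|^{r-1}$$
states. The total is at most $8N/|\mathcal V|+2\le10N/|\mathcal V|$.

Zero transition probabilities are inessential. Perturbing each concept by $\zeta$ in total variation raises the bound (3) by at most $(n+1)\zeta$.

*Proof of Proposition 1.* Suppose a finite class $\mathcal H$ contains the true labeling rule. A union bound shows that, after $O(\log|\mathcal H|)$ examples, all consistent rules have error at most $0.001$ with probability at least $0.999$.

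For item 1, the client downloads the model and picks a consistent concept. For item 2, it searches all pairs of a table and a sign, of which there are $2^{N+1}$. For item 3, the LLM's most likely label is the majority vote of the consistent concepts. Its error is at most twice their largest error. Finally, when $m=2$, one demonstration determines $s$, and a given record is sent with probability $1/n$. ∎

## C.3. Proof of Theorem 1

We prove the bound for each fixed $x_0$, which we suppress in $A$ and $B$. Given $(D,\tau)$, the client's coins are independent of the model. Its probability of error is therefore a function $\mathrm{err}(D,y_0,\tau)\in[0,1]$.

Let $U$ be the uniform distribution on datasets $D=((x_l,y_l))_{l=1}^n$. Fix a concept $(j,s)$ and define
$$B_j(\tau|h)=\mathbb E[B(\tau|\mathcal M)\mid h^j=h],\qquad \bar B(\tau)=\mathbb E\,B(\tau|\mathcal M),$$
$$B^*(\tau|h)=B_j(\tau|h)\,\mathbf 1\{B_j(\tau|h)\le2^d\bar B(\tau)\}.$$
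Transcripts with $\bar B(\tau)=0$ never occur, and we omit them.

**Step 1: hybrids.** For $0\le i\le n$, put
$$\Phi_i(h)=\prod_{l=0}^{i}\big(1+sy_l\chi_{x_l}(h)\big),$$
$$\mu_i(D,y_0,\tau)=\tfrac12U(D)A(\tau|D)\,\mathbb E_h\big[B^*(\tau|h)\Phi_i(h)\big].$$
For every $h$, the average of $\Phi_i(h)$ over uniform $(D,y_0)$ is $1$.

If $B^*$ is replaced by $B_j$, then $\mu_n$ becomes the true law of $(D,y_0,\tau)$. Under the same replacement, $\mu_0$ becomes the law in a *null experiment*. In that experiment, $D\sim U$ is independent of the model and $y_0=s\chi_{x_0}(h^j)$.

Let $\kappa_j$ be the null probability that $B_j(\tau|h^j)>2^d\bar B(\tau)$. Since $B^*\le B_j$,
$$\Pr_{\rm true}[\text{error}]\ge\Pr_{\rm null}[\text{error}]-\kappa_j-\sum_{i=1}^n\|\mu_i-\mu_{i-1}\|_1.\tag{6}$$
Averaging over $s$ makes $y_0$ uniform and independent of $(D,\tau)$ in the null experiment. The null error therefore averages to $1/2$.

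**Step 2: the truncation.** In the null experiment, $\iota=\log_2(B_j(\tau|h^j)/\bar B(\tau))$ is the information density of $(h^j,\tau)$. Its mean is $I(h^j;\tau)$. Its negative part has mean at most $\sup_{0<a\le1}a\log_2(1/a)<1$. Markov's inequality gives $\kappa_j\le(I(h^j;\tau)+1)/d$. By Lemma 3,
$$\mathbb E_j\,\kappa_j\le\frac{2C/m+1}{d}.\tag{7}$$

**Step 3: using privacy.** Fix $i\ge1$. We have
$$|\mu_i-\mu_{i-1}|=\tfrac12U(D)A(\tau|D)\,\big|\mathbb E_h[B^*(\tau|h)\Phi_{i-1}(h)\chi_{x_i}(h)]\big|.$$
Let $D^\circ$ be $D$ with its $i$-th record replaced by a fixed record. Then
$$A(\tau|D)\le e^\varepsilon A(\tau|D^\circ)+\big(A(\tau|D)-e^\varepsilon A(\tau|D^\circ)\big)_+.$$
Apply DP to each model with $h^j=h$, and average over the other tables. For all $D$ and $h$, this gives
$$\sum_\tau B_j(\tau|h)\big(A(\tau|D)-e^\varepsilon A(\tau|D^\circ)\big)_+\le\delta.$$
Since $\Phi_{i-1}$ is nonnegative and averages to $1$, the positive-part term contributes at most $\delta$ to $\|\mu_i-\mu_{i-1}\|_1$.

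For the other term, define
$$G(h)=\frac{B^*(\tau|h)}{\bar B(\tau)}\Phi_{i-1}(h),\qquad \omega(D_{-i},y_0,\tau)=\tfrac12U(D_{-i})A(\tau|D^\circ)\bar B(\tau).$$
Neither depends on the $i$-th record. The measure $\omega$ is a probability distribution, and $0\le G\le2^{d+n}$. Also $\mathbb E_\omega\|G\|_1\le1$, because $\sum_\tau A(\tau|D^\circ)B_j(\tau|h)=1$. We have shown that
$$\|\mu_i-\mu_{i-1}\|_1\le\delta+e^\varepsilon\,\mathbb E_\omega\mathbb E_x\big|\mathbb E_h[G(h)\chi_x(h)]\big|,\tag{8}$$
where $x$ is uniform.

**Step 4: the Fourier bound.** The $W^k$ functions $\chi_x$ are distinct Fourier characters of degree $k$. Put $p=1+(d+n)/k$ and $q=p/(p-1)$. Since $d\ge k$, we have $1<q\le2$. Cauchy–Schwarz and Lemma 4 give
$$\mathbb E_x\big|\mathbb E_h[G\chi_x]\big|\le\Big(\frac{p-1}{W}\Big)^{k/2}\|G\|_q=\Big(\frac{d+n}{N}\Big)^{k/2}\|G\|_q.$$
Moreover,
$$\|G\|_q\le\|G\|_\infty^{1/p}\|G\|_1^{1/q}\le2^k\|G\|_1^{1/q}.$$
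Jensen's inequality gives $\mathbb E_\omega\|G\|_1^{1/q}\le1$. Thus (8) is at most $\delta+e^\varepsilon(4(d+n)/N)^{k/2}$.

Insert this into (6), average over $(j,s)$, and use (7). This proves (3). ∎

## C.4. Lemmas for Theorem 2

Information is measured in nats from here on. The first lemma removes the interaction, and the second bounds what a single DP release can convey.

Let $h^1,\dots,h^m$ be drawn independently from a finitely supported distribution on concepts. In the *planted experiment*, $j$ is uniform and $D\sim P_{h^j}^n$. In the *decoupled experiment*, $D\sim P_h^n$ for a fresh independent concept $h$. Let $I_0=I(h;\tau)$ in the decoupled experiment.

**Lemma 6 (Removing interaction).** *For any protocol with download $C$, any index $\hat\jmath(\tau)$ and any $\lambda>e$, the planted experiment satisfies*
$$\Pr[\hat\jmath=j]\le\frac{2I_0}{\ln\lambda-1}+\frac{\lambda(4C+2)}m.$$

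*Proof.* Let $\bar A$ and $\bar B$ be the averages of $A$ and $B$ in the decoupled experiment. For partial transcripts of positive probability, put
$$a(\tau,h)=\frac{\mathbb E_{D\sim P_h^n}A(\tau|D)}{\bar A(\tau)},\qquad b_j(\tau,h)=\frac{\mathbb E[B(\tau|\mathcal M)\mid h^j=h]}{\bar B(\tau)}.$$
Let $\mathbb Q$ make $h$ and $\tau$ independent, with $h$ drawn as above and $\tau\sim\bar A\bar B$. By (1), three laws have the following densities relative to $\mathbb Q$:

- The decoupled law $\mathbb P^a$ of $(h,\tau)$ has density $a$.
- The decoupled law $\mathbb P^b_j$ of $(h^j,\tau)$ has density $b_j$.
- The planted law $\mathbb P_j$ of $(h^j,\tau)$, given $j$, has density $ab_j$.

The divergences of the first two from $\mathbb Q$ are $I_0$ and $I_j:=I(h^j;\tau)$. Lemma 3 gives $\sum_jI_j\le C\ln2$.

Initially $a=b_j=1$. Stop when first $a>\lambda$ or $b_j>2$. A client message changes only $a$, and a provider message changes only $b_j$. So when one factor crosses its threshold, the other is still within its own. Lemma 5 then gives
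$$\mathbb P_j[\text{stopped by }a]\le2\,\mathbb P^a[\max a>\lambda]\le\frac{2I_0}{\ln\lambda-1},$$
$$\mathbb P_j[\text{stopped by }b_j]\le\lambda\,\mathbb P^b_j[\max b_j>2]\le\frac{\lambda I_j}{\ln2-1/2}.$$
If there is no stop, then $ab_j\le2\lambda$. Hence
$$\mathbb P_j[\text{no stop},\ \hat\jmath=j]\le2\lambda\,\mathbb Q[\hat\jmath=j].$$
Add the three bounds and average over $j$, using $\ln2/(\ln2-1/2)<4$. ∎

For $h\in\{\pm1\}^W$ and $0<\gamma\le1/2$, define a distribution on $[W]\times\{\pm1\}$ by
$$P_h(u,y)=\frac{1+\gamma yh(u)}{2W}.\tag{9}$$

**Lemma 7 (Information in one release).** *Let $h$ be uniform, and let $Y$ be the output of an $(\varepsilon,\delta)$-DP mechanism on $D\sim P_h^n$. If $\varepsilon\le1$ and $2\gamma\varepsilon n\le W$, then*
$$I(h;Y)\le\frac{2(\gamma\varepsilon n)^2}{W}+2e\gamma n\delta.$$

*Proof.* Let $\mu_h$ be the law of $Y$ given $h$. Fix $h$ and $u$, and put $\rho=\gamma/W$. The distributions $P_h$ and $P_{h^{\oplus u}}$ share a component of weight $1-\rho$.

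Switch the records from one distribution to the other, one at a time. At each step, the two output laws have the form
$$(1-\rho)\nu_0+\rho\nu_1\qquad\text{and}\qquad(1-\rho)\nu_0+\rho\nu_2,$$
where $\nu_0,\nu_1,\nu_2$ are pairwise $(\varepsilon,\delta)$-close. For an event $E$, put $v=\min\{\nu_0(E),\nu_2(E)\}$. Then
$$\nu_1(E)-\nu_2(E)\le(e^\varepsilon-1)v+\delta\le2\varepsilon v+\delta.$$
The second output law gives $E$ probability at least $v$. By symmetry, the two output laws are therefore $(2\rho\varepsilon,\rho\delta)$-close.

Chaining the $n$ steps shows that $\mu_h$ and $\mu_{h^{\oplus u}}$ are $(\varepsilon',\delta')$-close, where $\varepsilon'=2n\rho\varepsilon\le1$ and $\delta'=en\rho\delta$. Compare both with the clipped measure of Lemma 2, using $(\sqrt a-\sqrt b)^2\le|a-b|$. This gives
$$\sum_o\Big(\sqrt{\mu_h(o)}-\sqrt{\mu_{h^{\oplus u}}(o)}\Big)^2\le4\delta'+2(e^{\varepsilon'/2}-1)^2\le4\delta'+\varepsilon'^2.$$

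Apply the log-Sobolev inequality to $h\mapsto\mu_h(o)$ and sum over the outputs $o$. The left sides sum to $I(h;Y)$. Hence $I(h;Y)\le\frac W2(4\delta'+\varepsilon'^2)$, which is the claimed bound. ∎

## C.5. Proof of Theorem 2

**Lower bound.** It suffices to treat $\delta=1/n$. Put $W=\lfloor|\mathcal X|/2\rfloor$ and $\gamma=4\alpha$. Embed the distributions (9) in $\mathcal X$, and draw $h^1,\dots,h^m$ uniformly.

Two vectors at Hamming distance above $W/4$ give concepts at total variation distance above $\alpha$. By Hoeffding's inequality, some other vector lies within distance $W/4$ of the planted one with probability at most $me^{-W/8}$. This is at most $1/12$ when $c$ is small. A protocol that selects with error $\alpha$ therefore has $\Pr[\hat\jmath=j]\ge7/12$.

Each $P_h$ has KL divergence at most $\gamma^2$ from the uniform distribution on $[W]\times\{\pm1\}$. Fano's inequality, conditional on the list, gives $7/12\le(n\gamma^2+\ln2)/K$. Thus $n=\Omega(K/\alpha^2)$.

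Next, apply Lemma 6 with $\lambda=m^{1/4}$. Its second term is at most $6m^{-1/4}\le1/12$. For small $c$, it follows that
$$I_0\ge(K/4-1)/4\ge K/20.$$
In the decoupled experiment, the map $D\mapsto\tau$ is a data-independent mixture of DP mechanisms, so it is $(\varepsilon,\delta)$-DP.

If $2\gamma\varepsilon n>W$, then $n=\Omega(\sqrt{KW}/(\alpha\varepsilon))$, because $K\le W$. Otherwise Lemma 7 gives
$$K/20\le2(\gamma\varepsilon n)^2/W+3.$$
For $K\ge120$, this yields the same conclusion. The two lower bounds together give (4).

**Upper bound.** The client adds independent integer noise to each entry of its histogram, with $\Pr[\xi=a]\propto e^{-\varepsilon|a|/2}$, and sends the result. The histogram has $\ell_1$-sensitivity $2$, so this is $(\varepsilon,0)$-DP.

Let $\hat P$ be the noisy histogram divided by $n$. Let $\mathcal E$ be the family of sets $\{z:P_j(z)>P_l(z)\}$, which has at most $m^2$ members. Following Yatracos (1985), the provider returns an index minimizing $\max_{E\in\mathcal E}|P_j(E)-\hat P(E)|$.

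Apply Hoeffding's inequality to the sampling error. Apply Bernstein's inequality to the noise, whose terms are centered and sub-exponential with scale $O(1/\varepsilon)$. By a union bound, with probability at least $2/3$,
$$\max_{E\in\mathcal E}|P_j(E)-\hat P(E)|=O\left(\sqrt{\frac Kn}+\frac{\sqrt{K|\mathcal X|}+K}{\varepsilon n}\right)$$
for the true index $j$. This is at most $\alpha/2$ when $n$ is a large enough multiple of (4). Then $P_{\hat\jmath}$ and $P_j$ differ by at most $\alpha$ on every set in $\mathcal E$. One of these sets attains their total variation distance. ∎

# D. Privacy and accuracy analysis of Algorithm 1

## D.1. Proof of Lemma 1

The bound $|f|\le\eta$ is immediate. Fix $i$, $D$ and $z$. Let $\mu$ and $\nu$ be the transcript laws on $D^z$ and $D$.

By (1), the ratio in (5) equals $\mu(\tau)/\nu(\tau)$ whenever $\nu(\tau)>0$. With $\tilde\mu$ as in Lemma 2, the mean of $f(z)$ is therefore $\tilde\mu g-\nu g$. Since $0\le g\le1$, Lemma 2 gives $|\tilde\mu g-\mu g|\le\delta$. The term $\nu g$ does not depend on $z$, so it cancels in $Pf-P'f$.

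Let $G_i$ be the mean of $g$ when the first $i$ records come from $P$ and the rest from $P'$. Averaging over $D$ and $z$ gives
$$\big|\mathbb E[Pf-P'f\mid i]-(G_i-G_{i-1})\big|\le2\delta.$$
The average over $i$ telescopes, with $G_n=G(P)$ and $G_0=G(P')$. ∎

## D.2. Proof of Theorem 3

**Calls and privacy.** Each of the $J^2R$ extractions needs at most $n$ generated demonstrations and $Q$ further calls. This dominates the cost of Step 3, and Steps 4 and 5 make no calls.

Changing one private record changes each $\ell(t)$ by at most $2\eta/n'$. Step 5 is therefore the exponential mechanism (McSherry & Talwar, 2007). It is $(\varepsilon,0)$-DP for every outcome of the earlier steps, which do not depend on $D'$.

**Accuracy.** With probability at least $1-(1-e^{-K})^J\ge1-\alpha/4$, some stream $j^*$ has latent concept $\theta^*$. Condition on latent concepts for which this holds. All demonstrations are then independent.

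Put $\Delta=\alpha/(12n)$ and consider four events:

- (a) For all $j,l$, the number $P_jF_{jl}-P_lF_{jl}$ is within $\Delta$ of its mean.
- (b) For all $t,j,l$, we have $|\hat P_tF_{jl}-P_tF_{jl}|\le\Delta$.
- (c) For all $j,l$, we have $|\hat PF_{jl}-P_{j^*}F_{jl}|\le\Delta$.
- (d) $\ell(\hat t)\le\min_t\ell(t)+\Delta$.

Events (a)–(c) concern at most $3J^3$ averages of independent variables in $[-2\eta,2\eta]$. For (b) and (c), we first condition on the functions $F_{jl}$. Event (d) fails with probability at most $J\exp(-\varepsilon n'\Delta/(4\eta))$. Since $\ln(J/\alpha)=O(\Lambda)$, Hoeffding's inequality shows that the stated $R$ and $n'$ can be chosen to make all four events hold with probability at least $1-\alpha/4$.

On these events, $\ell(j^*)\le2\Delta$, and hence $\ell(\hat t)\le3\Delta$. For $F=F_{j^*\hat t}$, events (b) and (c) then give
$$|P_{j^*}F-P_{\hat t}F|\le5\Delta.$$
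Event (a) and Lemma 1 now imply
$$\mathrm{acc}(\theta^*\to\theta^*)-\mathrm{acc}(\theta_{\hat t}\to\theta^*)\le n(6\Delta+2\delta)=\alpha/2+2n\delta.$$

Given the latent concepts, the stored prompts are independent of $\hat t$. The expected score of the output is therefore $\mathbb E\,\mathrm{acc}(\theta_{\hat t}\to\theta^*)$. The failure events have total probability at most $\alpha/2$, and scores lie in $[0,1]$. This proves item 3. ∎
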